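# Sequential Model Averaging Without a Stopping Rule: Optimal Rates and a Phase Transition in the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sequential model averaging (SMA) repeatedly fits the current residual by a BIC-weighted average of all univariate regressions. We raise its weights to a power $\theta<1$, use a suitable fixed step length, and determine what is lost if the algorithm is never stopped. Consider a correlated Gaussian design with $p/n\to\infty$ and an arbitrary regression vector. We show that the squared error of every iterate, including the limit that interpolates the data, is bounded by a constant times the smallest earlier loss plus an overfitting cost. We find the exact order of this cost. For $\theta<1/2$ it is $\sigma^2n/p$, the least possible for any interpolator. A logarithmic factor appears at $\theta=1/2$, and for $\theta>1/2$ the cost is $\sigma^2(n/p)^{1/\theta-1}$ times an explicit power of $\log(p/n)$. For independent predictors, an approximately $s$-sparse signal and $\theta<1/2$, all iterates after $O(s\log n)$ steps have squared error $O_p\{\sigma^2(s\log p/n+n/p)\}$. The algorithm uses neither $s$ nor $\sigma$.

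*Key words and phrases:* Benign overfitting, boosting, minimax rate, phase transition, sequential model averaging, tempering.

## 1. Introduction

Greedy algorithms are among the cheapest ways to fit a linear regression with $p\gg n$ predictors. Examples include $L_2$-boosting (Bühlmann (2006)), forward regression (Wang (2009)) and the orthogonal greedy algorithm (Ing and Lai (2011)). Their guarantees depend on stopping at the right time, because they go on to fit the noise once the signal is exhausted.

Lan et al. (2018) proposed replacing selection by averaging. Their SMA algorithm fits each residual by an average of the $p$ univariate models and the null model, weighted by the extended BIC of Chen and Chen (2008). They argued that averaging keeps the fitting power of forward regression while resisting overfitting. Their theory leaves the extent of this resistance open. Their Theorem 4 controls one step, and their Theorem 5 gives consistency, without a rate, under an assumption on the random weights at all steps. When $p\gg n$, however, the small steps accumulate until the residual vanishes. The underlying question is whether averaging can make a stopping rule unnecessary.

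Work on interpolation provides benchmarks. When the design covariance has bounded spectrum, every interpolator has squared error at least of order $\sigma^2n/p$ (Muthukumar et al. (2020)). The minimum $\ell_2$-norm interpolator (Bartlett et al. (2020)) fits the noise at this cost, but under such designs it loses the signal. The minimum $\ell_1$-norm interpolator retains a sparse signal, but pays $\sigma^2/\log(p/n)$; see Wang, Donhauser and Yang (2022) and, in connection with boosting, Su, Li and Liu (2026). Donhauser et al. (2022) obtained polynomial rates for intermediate norms, with isotropic designs and a very sparse signal, and came within logarithmic factors of $1/n$ for large $p$. Muthukumar et al. (2020) attained the sparse rate plus $\sigma^2n/p$ in two stages, by interpolating the residual of a tuned sparse estimator.

We show that SMA with tempered weights attains this bound with a single update rule, and does so simultaneously at all late steps. Our main result bounds the total movement of the algorithm after any step by the in-sample error at that step plus an explicit overfitting cost. It assumes nothing about the signal or the realized weights. A matching lower bound shows that the cost has the optimal order $\sigma^2 n/p$ when the weights are flatter than the square root of the BIC weights, and that this threshold is sharp.

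Section 2 defines the algorithm and states the results, and Section 3 discusses their limits. All proofs are in the Appendix.

## 2. Tempered Sequential Model Averaging

### 2.1. Model and algorithm

Let $\mathbb Y=\mathbb X\beta_0+\varepsilon$, where $\mathbb X\in\mathbb R^{n\times p}$ has columns $\mathbb X_j$. We write $\|\cdot\|$ for the Euclidean or operator norm, and use the following conditions.

**(C1)** $p/n\to\infty$ and $(\log p)^3=o(n)$.

**(C2)** The rows of $\mathbb X$ are independent $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$ for a constant $\kappa$. The error $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $\mathbb X$.

Fix an exponent $\theta\in(0,1]$ and a step length $\nu\in(0,1]$, and set $\hat\beta^0=0$. At step $k$, let $r_k=\mathbb Y-\mathbb X\hat\beta^k$ and $\rho_{kj}=\mathbb X_j^\top r_k/(\|\mathbb X_j\|\|r_k\|)$. The null model has score $\mathrm{BIC}_{k0}=n\log\|r_k\|^2$, and the $j$-th univariate model has score
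$$\mathrm{BIC}_{kj}=n\log\{\|r_k\|^2(1-\rho_{kj}^2)\}+\log n+2\log p .$$
Weights proportional to $\exp(-\theta\,\mathrm{BIC}_{kj}/2)$ are given, for $1\le j\le p$, by
$$w_{kj}=\frac{(1-\rho_{kj}^2)^{-\theta n/2}}{D_k},\qquad D_k=(\sqrt n\,p)^\theta+\sum_{i=1}^p(1-\rho_{ki}^2)^{-\theta n/2}.$$
The update is
$$\hat\beta^{k+1}_j=\hat\beta^k_j+\nu\,w_{kj}\,\mathbb X_j^\top r_k/\|\mathbb X_j\|^2 .$$
If $r_k=0$, the path stays constant. If $r_k$ is parallel to a column, that column receives weight one and $D_k=\infty$. The algorithm of Lan et al. (2018) is the case $\theta=\nu=1$.

Under (C2), $\|\beta-\beta_0\|^2$ is the excess prediction error of $\beta$ up to a factor $\kappa$. We also use the sum of the estimation and in-sample errors,
$$\mathcal L(\beta)=\|\beta-\beta_0\|^2+n^{-1}\|\mathbb X(\beta-\beta_0)\|^2 .$$

### 2.2. Fitting capability

We first show that the path passes through an accurate estimate. Neither of the following conditions requires exact sparsity.

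**(C3)** $\Sigma=I_p$ and $\|\beta_0\|\le n\sigma$. For an integer $s\ge1$ with $s\log p\,(\log n)^3=o(n)$,
$$\sum_j\min(\beta_{0j}^2,\ \sigma^2\log p/n)\le\sigma^2s\log p/n .$$

**(C4)** $\|\beta_0\|=O(\sigma)$ and $\|\beta_0\|_1=o\{\sigma(n/\log p)^{1/2}\}$.

**Theorem 1.** *Assume (C1) and (C2), and let $\theta,\nu\in(0,1]$.*

*(i) Under (C3), there is a constant $C$ such that the following holds with probability tending to one. For every $\xi\in\mathbb R^n$ with $\|\xi\|^2\le\sigma^2s\log p$, the path computed from $\mathbb Y+\xi$ has a step $k\le Cs\log n$ with $\mathcal L(\hat\beta^k)\le C\sigma^2s\log p/n$.*

*(ii) Under (C4), $\min_{k\le n}\mathcal L(\hat\beta^k)=o_p(\sigma^2)$.*

The good step depends on unknown quantities. We show next that it need not be located.

### 2.3. Overfitting resistance

**(C5)** $0<\theta<1$, $0<\nu\le1$ and $\nu<2(1-\sqrt\theta)$.

This condition allows full steps for $\theta<1/4$ and half steps for $\theta<9/16$. Define
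$$
\psi_\theta=\begin{cases}
n/p, & 0<\theta<1/2,\\
(n/p)\{\log(p/n)\}^{3/2}, & \theta=1/2,\\
(n/p)^{1/\theta-1}\{\log(p/n)\}^{1/\theta-3/2}, & 1/2<\theta<1.
\end{cases}
$$

**Theorem 2.** *Assume (C1), (C2) and (C5), and fix $\delta\in(0,1)$. There is a constant $C=C(\theta,\nu,\kappa,\delta)$ such that, for large $n$, the following holds with probability at least $1-\delta$. Whatever response vector is supplied to the algorithm, the limit $\hat\beta^\infty$ exists and interpolates it, and*
$$\|\hat\beta^K-\hat\beta^k\|^2\le C\{n^{-1}\|r_k-\varepsilon\|^2+\sigma^2\psi_\theta\}\qquad\text{for all }0\le k\le K\le\infty .$$
*In particular, for the response $\mathbb X\beta_0+\varepsilon$, every $\beta_0\in\mathbb R^p$ and every $K\le\infty$,*
$$\|\hat\beta^K-\beta_0\|^2\le C\Big\{\inf_{k\le K}\mathcal L(\hat\beta^k)+\sigma^2\psi_\theta\Big\}.$$

Thus the algorithm keeps whatever accuracy it has reached, up to a constant factor and the cost $\sigma^2\psi_\theta$. This cost is actually incurred.

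**Theorem 3.** *Assume the conditions of Theorem 2 and, if $\theta\ge1/2$, that $n\psi_\theta\ge1$. There is a constant $c>0$ such that, for large $n$, the following holds with probability at least $1-\delta$. For every response vector and every step $k$ with $n^{-1}\|r_k-\varepsilon\|^2\le\sigma^2\psi_\theta$,*
$$\|\hat\beta^\infty-\hat\beta^k\|^2\ge c\,\sigma^2\psi_\theta .$$
*In particular, if $\beta_0=0$, then $\|\hat\beta^\infty\|^2$ has exact order $\sigma^2\psi_\theta$ in probability.*

The condition $n\psi_\theta\ge1$ excludes only cases in which overfitting costs less than estimating one parameter.

**Remark 1.** Any interpolator $\hat\beta$ satisfies $\mathbb X(\hat\beta-\beta_0)=\varepsilon$. Hence $\|\hat\beta-\beta_0\|^2\ge\|\varepsilon\|^2/\|\mathbb X\|^2\ge c\sigma^2n/p$ with probability tending to one. The cost for $\theta<1/2$ is therefore optimal among all interpolators.

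**Remark 2.** The transition has a simple informal explanation. On pure noise, coefficient $j$ moves in proportion to $z_je^{\theta z_j^2/2}$, where $z_j$ is nearly standard normal. For $\theta<1/2$ this variable has finite variance, and the noise is spread over all predictors. For $1/2<\theta<1$ its mean absolute value is finite, so typical predictors still absorb most of the noise, but the extreme ones dominate the error. Two such thresholds also occur for sums of random exponentials (Ben Arous, Bogachev and Molchanov (2005)). The exponent $1/2$ appears, for a different reason, in the model averaging bound of Leung and Barron (2006).

### 2.4. Estimation without stopping

**Theorem 4.** *Assume (C1), (C2) and (C5).*

*(i) Under (C3), there is a constant $C$ such that*
$$\sup_{Cs\log n\le K\le\infty}\|\hat\beta^K-\beta_0\|^2=O_p\Big\{\sigma^2\Big(\frac{s\log p}{n}+\psi_\theta\Big)\Big\}.$$
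*The bound is uniform over perturbations $\xi$ of the response with $\|\xi\|^2\le\sigma^2s\log p$. If $s\log p/n=o(\psi_\theta)$, then $\|\hat\beta^\infty-\beta_0\|^2$ has exact order $\sigma^2\psi_\theta$ in probability.*

*(ii) Under (C4), $\sup_{n\le K\le\infty}\|\hat\beta^K-\beta_0\|^2=o_p(\sigma^2)$.*

**Remark 3.** Let $p\asymp n^a$ and $s\asymp n^b$, with $a>1$ and $0\le b<1$. The minimax rate is then $\sigma^2s\log p/n$ (Raskutti, Wainwright and Yu (2011)). All late iterates attain it if
$$(a-1)\min(1,\ 1/\theta-1)>1-b,$$
and the limit misses it if the reverse strict inequality holds. For $\theta\le1/2$, the reverse inequality rules out every interpolator, by Remark 1. In ultra-high dimension, where $\log p/\log n\to\infty$, we have $\psi_\theta=o(1/n)$ for every $\theta<1$. No stopping rule can then improve the worst-case rate.

**Remark 4.** The perturbation $\xi$ may depend on the data, so part (i) is also a stability property. Theorem 2 applies equally when the algorithm starts from a pilot estimator, since it holds for every response vector. The proofs of Theorems 2 and 3 use only that $\varepsilon\neq0$ is independent of $\mathbb X$, if $\sigma^2$ is read as $\|\varepsilon\|^2/n$.

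## 3. Concluding Remarks

Averaging can replace early stopping, and the exponent of the weights determines how well it does so. Our results have three limits. The untempered algorithm is covered by Theorem 1 only, although Theorem 3 shows that the polynomial rate degenerates as $\theta\uparrow1$. We do not know whether the step restriction in (C5) is necessary. Finally, the design is Gaussian, and the fast rate in Theorem 1(i) requires independent predictors. Any other bound on $\mathcal L$ at one step of the path would extend to all later steps through Theorem 2.

## Appendix: Proofs

### A.1. Notation and properties of the design

By scale equivariance, take $\sigma=1$. Constants $c,C>0$ may change between lines, and $n$ is large. Put $q=p/n$ and $\ell=\sqrt{\log p}$. Let $A$ have columns $x_j=\mathbb X_j/\|\mathbb X_j\|$, and define
$$z(u)=\sqrt n\,A^\top u,\qquad u_k=r_k/\|r_k\|,\qquad z_k=z(u_k),\qquad \omega(z)=(1-z^2/n)^{-\theta n/2}.$$
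Let $b_{kj}=\|\mathbb X_j\|\hat\beta^k_j$ and $d_k=b_{k+1}-b_k$. Then
$$w_{kj}=\omega(z_{kj})/D_k,\qquad d_{kj}=\nu w_{kj}\langle x_j,r_k\rangle,\qquad r_{k+1}=r_k-Ad_k .$$
If $d'$ is the restriction of $d_k$ to any set of coordinates, the Cauchy–Schwarz inequality gives
$$\|Ad'\|^2\le\|d'\|_1^2\le\nu\langle r_k,Ad'\rangle. \tag{A.1}$$

We use four standard Gaussian facts.

- An $L$-Lipschitz function of a standard normal vector exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$.
- If two Gaussian processes have equal means and ordered increment variances, their expected suprema are ordered in the same way (the Sudakov–Fernique inequality; see Vitale (2000)).
- The singular values of an $N\times m$ standard normal matrix, $N\ge m$, lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)).
- Let $Z$ be an $n\times p$ standard normal matrix, $g\sim N(0,I_p)$, and $\mathcal T$ a closed subset of the unit sphere. With probability at least $1-e^{-t^2/2}$, $\min_{a\in\mathcal T}\|Za\|\ge\sqrt{n-1}-E\sup_{a\in\mathcal T}\langle g,a\rangle-t$ (Gordon (1988)).

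**Lemma 1.** *Fix $\gamma\in(0,1/2)$. With probability tending to one, $\max_j|\,\|\mathbb X_j\|^2/n-1|\le C\ell/\sqrt n$, and for all $\|u\|\le1$, $t\ge0$ and $b\in\mathbb R^p$,*
$$\sum_j(|z_j(u)|-t)_+^2\le C\{n+pe^{-(1-\gamma)t^2/2}\}, \tag{A.2}$$
$$\|z(u)\|^2\ge cp\|u\|^2, \tag{A.3}$$
$$\|b\|\le C\{\|Ab\|+(n^{-1}\log q)^{1/2}\|b\|_1\}. \tag{A.4}$$

*Proof.* The bound on the column norms and (A.3) follow from the singular value bounds.

For (A.2), let
$$F_t=\sup_{\|u\|=1}\|(|\mathbb X^\top u|-t)_+\|=\sup_{\|u\|=1,\ \|a\|\le1}\{u^\top\mathbb Xa-t\|a\|_1\}.$$
The increment of this process between $(u,a)$ and $(u',a')$ has variance $\|\Sigma^{1/2}(a-a')\|^2+\|u-u'\|^2a^\top\Sigma a'$. Compare it with $\sqrt\kappa\langle g,u\rangle+\langle N,a\rangle-t\|a\|_1$, where $g\sim N(0,I_n)$ and $N\sim N(0,\Sigma)$ are independent. Since $E(|N_1|-t)_+^2\le e^{-t^2/2}$, we get $EF_t\le\sqrt{\kappa n}+\sqrt p\,e^{-t^2/4}$. Also $F_t\le EF_t+\sqrt{\kappa n}$ except with probability $e^{-n/2}$. Apply this for $t^2=0,1,\dots,\lceil2\log p\rceil$, use monotonicity in $t$, and rescale the columns.

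For (A.4), let $R=c_1(n/\log q)^{1/2}$ and $t=2\sqrt{\log q}$. The set of unit vectors $\Sigma^{1/2}b$ with $\|b\|_1\le R\|b\|$ has Gaussian width at most $\sqrt\kappa(tR+\sqrt p\,e^{-t^2/4})$. This is at most $\sqrt n/4$ when $c_1$ is small. Gordon's bound gives $\|\mathbb Xb\|\ge c\sqrt n\|b\|$ for such $b$. All other $b$ satisfy $\|b\|\le\|b\|_1/R$. Rescale the columns again. ∎

### A.2. Proof of Theorem 1

Suppose that $r_0=A\Delta_0+g_0$, with $\|A^\top g_0\|_\infty\le6\ell$ and $\|A\Delta_0\|^2\le p^4$. Let $\lambda_k=\|A^\top r_k\|_\infty$. Call $j$ *active* at step $k$ if $|\langle x_j,r_k\rangle|\ge\lambda_k/2$, and let $d_k'$ be the restriction of $d_k$ to the active coordinates. Define
$$\Delta_{k+1}=\Delta_k-d_k',\quad g_k=r_k-A\Delta_k,\quad E_k=\|A\Delta_k\|^2,\quad \mu_k=\|A^\top A\Delta_k\|_\infty .$$
Call step $k$ *strong* if $\mu_k\ge L\ell\max(1,\|r_k\|/\sqrt n)$, where $L$ is a large constant. We claim that if steps $0,\dots,k$ are strong, then
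$$\|A^\top g_k\|_\infty\le\frac{\lambda_k}{10},\qquad E_k-E_{k+1}\ge\frac{\nu\lambda_k^2}8,\qquad \sum_{i\le k}\|d_i-d_i'\|_1\le1. \tag{A.5}$$

We argue by induction. The third bound at $k-1$ gives $\|A^\top g_k\|_\infty\le7\ell$. This implies the first bound and $\|z_k\|_\infty\ge L\ell/2$. Since $\omega(z/2)/\omega(z)\le e^{-3\theta z^2/8}$ and $\omega(z)\ge e^{\theta z^2/2}$, the null and inactive models have total weight at most $p^{-5}$. By (A.1),
$$E_k-E_{k+1}=2\langle A\Delta_k,Ad_k'\rangle-\|Ad_k'\|^2\ge(8/5-\nu)\langle r_k,Ad_k'\rangle\ge\nu\lambda_k^2/8 .$$
Finally, $\sum_{i\le k}\|d_i-d_i'\|_1\le p^{-5}\sum_{i\le k}\lambda_i^2\le8p^{-5}E_0/\nu\le1$. This proves (A.5). Note also that $\|d_k'\|_1\le\nu\lambda_k$.

*Part (i).* Let $\beta'$ be the part of $\beta_0$ on the coordinates with $\beta_{0j}^2\le\ell^2/n$. Then $\|\beta'\|^2\le s\ell^2/n$, and $\beta_0-\beta'$ has at most $s$ nonzero entries. Given $\mathbb X_j$, the variable $\langle x_j,\varepsilon+\mathbb X\beta'\rangle$ is normal with mean $\|\mathbb X_j\|\beta'_j$ and variance at most 2. Hence, with probability tending to one,
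$$\|A^\top(\varepsilon+\mathbb X\beta')\|_\infty\le5\ell,\quad\|\mathbb X\beta'\|^2\le2s\ell^2,\quad\|\varepsilon\|\le2\sqrt n,\quad\|\mathbb Y\|^2\le Cn^3 .$$
The singular value bounds and a union bound also give
$$\max_{|I|\le3s}\|A_I^\top A_I-\mathrm{Id}\|\le\delta_n:=C\ell\sqrt{s/n}.$$
The rest of the argument is deterministic.

As long as some column has inner product larger than $\ell$ in absolute value with $\xi$, subtract from $\xi$ its projection on that column. Each subtraction lowers the squared norm by more than $\ell^2$. Thus $\xi=Ab'+\xi'$, where $b'$ is $s$-sparse, $\|A^\top\xi'\|_\infty\le\ell$ and $\|b'\|+\|\xi'\|\le C\ell\sqrt s$. We may therefore take $g_0=\varepsilon+\mathbb X\beta'+\xi'$, with $\Delta_0$ supported on a set $I_0$ of size at most $2s$.

Let $k_*$ be the first $k$ such that either $E_k\le(16L)^2s\ell^2$, or at least $s$ coordinates outside $I_0$ have been active before step $k$. For $k<k_*$, the vector $\Delta_k$ is $3s$-sparse, so
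$$\mu_k\ge E_k/\|\Delta_k\|_1\ge\tfrac12\sqrt{E_k/s}.$$
Inductively, $\|r_k\|\le\sqrt{E_k}+4\sqrt n$, and so all these steps are strong. By (A.5), $E_{k+1}\le(1-c/s)E_k$. Hence $k_*\le Cs\log n$.

We next use a device of Jones (1987). For $k<l<k_*$, let $i\in[k,l]$ minimize $\lambda_i$. For $m\in\{k,l\}$,
$$\|A(\Delta_m-\Delta_i)\|^2\le|E_m-E_i|+2\mu_i\sum_{k\le t<l}\|d_t'\|_1\le E_k-E_l+C\sum_{k\le t<l}\lambda_t^2 .$$
With (A.5), this yields
$$\|\Delta_k-\Delta_l\|^2\le C(E_k-E_l). \tag{A.6}$$

Suppose that $s$ coordinates outside $I_0$ become active before $k_*$. Let $U$ consist of the first $s$ of them, with ties broken arbitrarily. Put $I=I_0\cup U$ and $H=A_I^\top A_I-\mathrm{Id}$. Every $\Delta_k$ with $k<k_*$ is supported on $I$. If $j\in U$ is first active at step $k$, then $\Delta_{kj}=0$, so $|(H\Delta_k)_j|\ge0.4\lambda_k\ge c\sqrt{E_k/s}$. Thus
$$\sum_{j\in U}\max_{k<k_*}\frac{(H\Delta_k)_j^2}{E_k}\ge c. \tag{A.7}$$

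Split $[0,k_*)$ into $O(\log n)$ intervals, on each of which $E_k\in(E/2,E]$ for some $E$. On each interval we apply the Rademacher–Menshov argument. Every $\Delta_k$ is the initial value plus $O(\log n)$ increments over dyadic blocks, at most one from each level. By (A.6), the squared norms of the increments at one level sum to at most $CE$. The Cauchy–Schwarz inequality gives $\sum_j\max_k(H\Delta_k)_j^2\le C\delta_n^2E(\log n)^2$ on the interval. The left side of (A.7) is therefore at most $C\delta_n^2(\log n)^3\to0$, a contradiction.

Hence $\Delta_{k_*}$ is $3s$-sparse and $E_{k_*}\le Cs\ell^2$, so $\|\Delta_{k_*}\|\le C\ell\sqrt s$. By (A.5), $b_{k_*}$ is within $\ell_1$-distance one of $\Delta_0-\Delta_{k_*}$. The bounds on $\beta'$, $b'$ and $\xi'$ now give $\mathcal L(\hat\beta^{k_*})\le Cs\ell^2/n$.

*Part (ii).* We follow the argument of DeVore and Temlyakov (1996). Take $g_0=\varepsilon$ and $\Delta_{0j}=\|\mathbb X_j\|\beta_{0j}$, and put $R_k=\|\Delta_0\|_1+\sum_{i<k}\|d_i'\|_1$. With probability tending to one, $\|A^\top\varepsilon\|_\infty\le2\ell$, $E_0\le Cn$, $R_0=o(n/\ell)$ and $\|r_k\|\le\|r_0\|\le C\sqrt n$.

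Let $k_*$ be the first $k$ with $E_k\le L_1\ell R_k$, where $L_1$ is a large constant. Earlier steps are strong, because $\mu_k\ge E_k/R_k$. By (A.5), $k_*\le Cn/\ell^2\le n$, and for $k<k_*$,
$$E_{k+1}\le E_k\Big(1-\frac{R_{k+1}-R_k}{9R_k}\Big).$$
Thus $E_kR_k^{1/9}$ is nonincreasing, and $L_1\ell R_k^{10/9}\le E_0R_0^{1/9}$ for $k<k_*$. One step adds at most $C\sqrt n$ to $R_k$. It follows that $R_{k_*}=o(n/\ell)$ and $E_{k_*}=o(n)$. By (A.4), $\|\Delta_{k_*}\|^2=o(n)$, which proves the claim. ∎

### A.3. Decomposition of a step

Assume (C5), and choose $\gamma\in(0,1/2)$ so small that
$$(1-\gamma)^3>\theta,\qquad \nu<2\big[1-\{\theta/(1-\gamma)\}^{1/2}\big]. \tag{A.8}$$
Let $\phi(z)=z\omega(z)$. Its derivative $\phi'(z)=\omega(z)\{1+\theta z^2/(1-z^2/n)\}$ increases with $|z|$, and $\phi'(0)=1$. Uniformly for $z^2=O(\log p)$, we have $\omega(z)\sim e^{\theta z^2/2}$.

Define $M>0$ by $\phi'(M)=q$. Then $M^2\sim(2/\theta)\log q$ and $M^2e^{\theta M^2/2}\asymp q$. Writing $\psi=\psi_\theta$, direct integration gives
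$$\psi\asymp q^{-1}\int_0^Mz^2e^{(\theta-1/2)z^2}dz\ \ge\ c\,qM^{-3}e^{-M^2/2}. \tag{A.9}$$
The inequality comes from the interval $[M-1/M,M]$. Also, $M^a\psi\to0$ for every fixed $a$.

Let $f$ be the odd function with $f'=\min(\phi',q)$, and put
$$v(u)=\frac{f(z(u))}{q\sqrt n},\qquad G(u)=Av(u),\qquad \eta_k=\frac{\nu q}{D_k}\le\frac1n ,$$
where $f$ acts coordinatewise. Each step splits into a bulk part and a tail part,
$$d_k=\eta_k\|r_k\|v(u_k)+\tau_k .$$
The entry $\tau_{kj}$ vanishes unless $|z_{kj}|>M$. It has the sign of $z_{kj}$, and $|\tau_{kj}|\le|d_{kj}|$. We work on the event of Lemma 1.

**Lemma 2.** *For $\|u\|,\|u'\|\le1$,*
$$\|v(u)-v(u')\|+\|G(u)-G(u')\|\le C\|u-u'\|,$$
$$\langle G(u)-G(u'),u-u'\rangle\ge c\|u-u'\|^2 .$$
*If also $\|u-u'\|\le M^{-3}$, then*
$$\#\{j:|z_j(u)-z_j(u')|>1/M\}\le CnM^2\|u-u'\|^2. \tag{A.10}$$

*Proof.* We have $f'(z)=1+\int_0^M\phi''(t)1\{|z|>t\}dt$, and $\phi''(t)\le C(1+t^3)e^{\theta t^2/2}$ on $[0,M]$. Moreover, $z^21\{|z|>t\}\le\gamma^{-2}\{|z|-(1-\gamma)t\}_+^2$. By (A.2) and (A.8),
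$$\sum_jf'(z_j(u))z_j(u)^2\le Cp+C\int_0^M\phi''(t)\{n+pe^{-(1-\gamma)^3t^2/2}\}dt\le C(p+nq)\le Cp .$$
Since $f'$ increases with $|z|$, we have $f'(z)y^2\le f'(z)z^2+f'(y)y^2$. Together with $f'\ge1$ and (A.3), this shows that for every unit vector $a$,
$$c\le p^{-1}\sum_jf'(z_j(u))z_j(a)^2\le C .$$
The middle term is the quadratic form of the symmetric Jacobian of $G$ at $u$. The derivative of $v$ in direction $a$ has squared norm $(q^2n)^{-1}\sum_jf'(z_j(u))^2z_j(a)^2$, which is at most $C$ because $f'\le q$. Integrating along a segment proves the first two claims.

For (A.10), apply (A.2) to $(u-u')/\|u-u'\|$ with $t=1/(2M\|u-u'\|)\ge M^2/2$. ∎

We now construct a direction near the noise that is almost stationary and has no tail part. Put $e_0=\varepsilon/\|\varepsilon\|$, $z^0=z(e_0)$ and $T=\min(M,\sqrt2\,\ell+1)$.

**Lemma 3.** *With probability at least $1-\delta/2$, there are a unit vector $e$ and an index set $J$ such that, with $Q=I-ee^\top$,*
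$$\|e-e_0\|+\|v(e)\|+\|QG(e)\|\le C\sqrt\psi,\qquad\|z(e)\|_\infty\le T,$$
$$|z_j(e)|\le(1-\gamma/2)M\ \text{ for }j\notin J,\qquad M^2|J|/n=o(1).$$

*Proof.* If $N\sim N(0,\Sigma)$ and the variables $F_j(N_j)$ are square integrable, then
$$\mathrm{var}\sum_jF_j(N_j)\le\kappa\sum_j\mathrm{var}\,F_j(N_j). \tag{A.11}$$
To see this, expand each $F_j$ in orthonormal Hermite polynomials. The polynomials of degree $m$ have covariance matrix $(\Sigma_{ij}^m)$, whose norm is at most $\kappa$ by the Schur product theorem.

Given $\varepsilon$, the vector $N=\mathbb X^\top e_0\sim N(0,\Sigma)$ is independent of $\tilde{\mathbb X}=Q_0\mathbb X$, where $Q_0=I-e_0e_0^\top$. Moreover,
$$z_j^0=\sqrt n\,N_j/(N_j^2+\|\tilde{\mathbb X}_j\|^2)^{1/2}. \tag{A.12}$$
Since $x_j$ is uniform on the sphere, the marginal density of $z_j^0$ is at most $C(1-z^2/n)_+^{(n-3)/2}\le Ce^{-z^2/2}$. For $z>M$, we have $f(z)\le Cq/M+q(z-M)$. Hence (A.9) gives
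$$E\|v(e_0)\|^2\le C\psi,\qquad E\,n^{-1}\sum_j(|z_j^0|-M+2/M)_+^2\le C\psi .$$

Given $(\varepsilon,\tilde{\mathbb X})$, the vector $Q_0x_jv_j(e_0)$ is an odd function of $N_j$ with norm at most $|v_j(e_0)|$. Applying (A.11) to each coordinate gives $E\|Q_0G(e_0)\|^2\le C\psi$. By (A.8), the set $J_0=\{j:|z_j^0|>(1-\gamma)M\}$ has $E|J_0|\le nq^{-c}$. By Markov's inequality, these four bounds hold without the expectations, with larger constants, outside an event of probability $\delta/4$. In addition, $\|z^0\|_\infty\le\sqrt2\,\ell$ with probability tending to one. On these events, $\chi_j=(|z_j^0|-T+2/M)_+/\sqrt n$ satisfies $\|\chi\|\le C\sqrt\psi$.

Let $e'$ be the projection of $e_0$ on the polytope $\{u:\|z(u)\|_\infty\le T-1/M\}$. The optimality conditions give $e_0-e'=Ab$ with $\langle z(e'),b\rangle=(T-1/M)\|b\|_1$. Therefore
$$\|Ab\|^2=\frac{\langle z^0-z(e'),b\rangle}{\sqrt n}\le\|\chi\|\|b\|-\frac{\|b\|_1}{M\sqrt n}\le C\|\chi\|\|Ab\| .$$
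The last step uses (A.4) and $M^2\sqrt\psi\to0$. Thus $e=e'/\|e'\|$ satisfies $\|e-e_0\|\le C\sqrt\psi$ and $\|z(e)\|_\infty\le T$. Lemma 2 transfers the bounds on $v$ and $G$ from $e_0$ to $e$. Finally, take $J=J_0\cup\{j:|z_j(e)-z_j^0|>1/M\}$ and use (A.10). ∎

Write $h_k=Qr_k$ and $a_k=\langle u_k,e\rangle$, and define
$$\Gamma_k=\langle h_k,A\tau_k\rangle=\frac{\|r_k\|}{\sqrt n}\sum_j\tau_{kj}\{z_{kj}-a_kz_j(e)\}. \tag{A.13}$$
The $j$-th summand is at least $|\tau_{kj}|\{|z_{kj}|-|z_j(e)|\}\ge0$. The tail part therefore pushes the residual toward the line through $e$. The next lemma bounds its overshoot.

**Lemma 4.** *At every step, $\|A\tau_k\|^2\le(2-c)\Gamma_k$.*

*Proof.* Drop the index $k$, and let $B^2=2(1-\gamma)\ell^2/\theta$. Write $\tau=\tau'+\tau''$, where $\tau'$ is the part on the coordinates with $|z_j|>B$. Since $|\tau_j|/|z_j|\le\nu w_j\|r\|/\sqrt n$, the Cauchy–Schwarz inequality gives
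$$\|A\tau'\|^2\le\|\tau'\|_1^2\le\frac{\nu\|r\|}{\sqrt n}\sum_j|\tau_j'||z_j|\le\frac{\nu}{1-T/B}\,\Gamma .$$
By (A.8), the factor multiplying $\Gamma$ is at most a constant smaller than 2.

The vector $\tau''$ is supported on $\{j:M<|z_j|\le B\}$, and the following sums run over this set. There, $\pi_j=\phi'(z_j)/D$ satisfies $\pi_j\le C\ell^2w_j$, and $w_j\le\omega(B)/p\le Cp^{-\gamma}$. Convexity of $\phi$ on the positive axis gives $|\tau_j|\le\|r\|\pi_j(|z_j|-M)/\sqrt n$. Hence $\sum\tau_j^2/\pi_j\le\Gamma$. For a unit vector $a$, (A.2) with $t=2\ell$ gives
$$\sum\pi_j\langle x_j,a\rangle^2\le C\ell^2(\ell^2/n+p^{-\gamma})=o(1).$$
By the Cauchy–Schwarz inequality, $\|A\tau''\|^2=o(1)\Gamma$. The triangle inequality finishes the proof. ∎

### A.4. Proof of Theorem 2

The events of Lemmas 1 and 3 do not involve the response, and the future of the path depends only on the current residual. It therefore suffices to treat $k=0$ with arbitrary $r_0$. Write $b_K=b_K^{\rm bulk}+b_K^{\rm tail}$, where $b_K^{\rm tail}=\sum_{k<K}\tau_k$.

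*Step 1: a global bound.* By (A.1), $\|r_k\|^2-\|r_{k+1}\|^2\ge\langle r_k,Ad_k\rangle$, as in Theorem 2 of Lan et al. (2018). By Lemma 2,
$$\|r_k\|-\|r_{k+1}\|\ge\tfrac12\langle u_k,Ad_k\rangle\ge c\eta_k\|r_k\|+\frac{M}{2\sqrt n}\|\tau_k\|_1. \tag{A.14}$$
Summing shows that $\sum_kd_k$ converges absolutely, and that
$$\|b_K^{\rm bulk}\|+\|Ab_K^{\rm bulk}\|+M\|b_K^{\rm tail}\|_1/\sqrt n\le C\|r_0\| .$$
Since $Ab_K^{\rm tail}=r_0-r_K-Ab_K^{\rm bulk}$, (A.4) gives
$$\sup_K\|b_K\|\le C\|r_0\|. \tag{A.15}$$
The most correlated column has weight at least $1/\{p+(\sqrt n\,p)^\theta\}$. By (A.3), its squared correlation is at least $c/n$. Thus $\|r_k\|$ decreases geometrically, and the limit interpolates.

*Step 2: a local Lyapunov function.* Let $y_k=\|h_k\|/\|r_k\|$, so that $1-|a_k|\le y_k^2$. The maps $v$ and $G$ are odd. Lemmas 2 and 3 therefore give
$$\|v(u_k)\|+\|QG(u_k)\|\le C(y_k+\sqrt\psi),\qquad\|QG(a_ke)\|\le C(y_k^2+\sqrt\psi). \tag{A.16}$$
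Since $h_k/\|r_k\|=u_k-a_ke$, the monotonicity bound in Lemma 2 yields
$$\langle h_k/\|r_k\|,G(u_k)\rangle\ge cy_k^2-Cy_k(y_k^2+\sqrt\psi).$$
For a small constant $c_0\le1/2$, the right side is at least $(c/2)y_k^2-C\psi$ whenever $y_k\le c_0$. Let $k_1\le\infty$ be the first $k$ with $y_k>c_0$.

We have $h_{k+1}=h_k-\eta_k\|r_k\|QG(u_k)-QA\tau_k$. Expand the square, and bound the squared increment by
$$(1+c')\|A\tau_k\|^2+(1+1/c')\eta_k^2\|r_k\|^2\|QG(u_k)\|^2$$
with $c'$ small. Lemma 4, (A.16) and $\eta_k\le1/n$ give, for $k<k_1$,
$$\|h_{k+1}\|^2\le(1-c\eta_k)\|h_k\|^2-c\Gamma_k+C\eta_k\psi\|r_k\|^2 .$$
By (A.14), $\|r_{k+1}\|^2\le(1-c\eta_k)\|r_k\|^2$. Define $V_k^2=\|h_k\|^2+C_1\psi\|r_k\|^2$ with $C_1$ large. Then
$$V_k^2-V_{k+1}^2\ge c(\eta_kV_k^2+\Gamma_k),\qquad k<k_1. \tag{A.17}$$

*Step 3: from residuals to coefficients.* For $k<k_1$ we have $V_k\le\|r_k\|$. Divide (A.17) by $2V_k$ and sum, to obtain
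$$\sum_{k<k_1}\big(\eta_kV_k+\Gamma_k/\|r_k\|\big)\le CV_0 .$$
Let $K\le k_1$. By (A.16), $\|b_K^{\rm bulk}\|+\|QAb_K^{\rm bulk}\|\le CV_0$. Hence $QAb_K^{\rm tail}=h_0-h_K-QAb_K^{\rm bulk}$ has norm at most $CV_0$. The remaining component satisfies $|\langle e,Ab_K^{\rm tail}\rangle|\le M\|b_K^{\rm tail}\|_1/\sqrt n$.

By (A.13) and Lemma 3, $\Gamma_k/\|r_k\|\ge\gamma M(2\sqrt n)^{-1}\sum_{j\notin J}|\tau_{kj}|$. Therefore
$$\frac M{\sqrt n}\|b_K^{\rm tail}\|_1\le CV_0+M\sqrt{|J|/n}\,\|b_K^{\rm tail}\|=CV_0+o(1)\|b_K^{\rm tail}\| .$$
Insert these bounds in (A.4) and absorb the last term. This gives
$$\|b_K^{\rm tail}\|+\|Ab_K^{\rm tail}\|\le CV_0,\qquad K\le k_1. \tag{A.18}$$
If $k_1<\infty$, then (A.15) bounds the displacement after $k_1$ by $C\|r_{k_1}\|\le C\|h_{k_1}\|/c_0\le CV_0$. Hence
$$\sup_{K\le\infty}\|b_K\|\le CV_0. \tag{A.19}$$
Finally, $\|Q\varepsilon\|\le C\sqrt\psi\|\varepsilon\|$, so $V_0\le C(\|r_0-\varepsilon\|+\sqrt\psi\|\varepsilon\|)$. Since $\|\varepsilon\|^2\asymp n$ with probability tending to one and $\|\mathbb X_j\|^2\asymp n$, the first inequality of the theorem follows. The second follows from $r_k-\varepsilon=\mathbb X(\beta_0-\hat\beta^k)$. ∎

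### A.5. Proof of Theorem 3

Again take $k=0$. The hypothesis gives $\|r_0\|\asymp\sqrt n$, $a_0>0$ and $V_0\le C\sqrt\psi\|r_0\|$. We must show that $\|b_\infty\|\ge c\sqrt\psi\|r_0\|$.

For $\theta<1/2$, this follows from $Ab_\infty=r_0$ and $\|A\|^2\le Cq$, which is (A.2) with $t=0$. Now let $\theta\ge1/2$.

*Step 1: the time scale.* Let $k_2$ be the first $k$ with $\|r_k\|<\|r_0\|/M$. Since $\|h_k\|\le V_0$ for $k\le k_1$ and $M\sqrt\psi\to0$, we have $k_2\le k_1$. Applying (A.18) from step $k$ gives, for $k<l\le k_2$,
$$\|r_k-r_l\|\le C\|r_k\|\sum_{k\le i<l}\eta_i+CV_0 ,$$
and here $V_0=o(\|r_k\|)$ uniformly.

A single step thus changes $r_k$ by $o(\|r_k\|)$, so $a_k$ stays positive. Consequently $\|u_k-e_0\|\le CV_k/\|r_k\|$ for $k<k_2$. Also, each halving of $\|r_k\|$ requires $\sum\eta_i\ge c$. With $\mathcal K=\{k:\|r_k\|\ge\|r_0\|/2\}$, we get
$$\sum_{k\in\mathcal K}\eta_k\|r_k\|\ge c\|r_0\|,\qquad\sum_{k<k_2}\eta_k\ge c\log M\to\infty. \tag{A.20}$$
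By (A.17), and (A.19) applied from step $k_2$,
$$\|b_\infty-b_{k_2}\|\le CV_{k_2}=o(\sqrt\psi\|r_0\|). \tag{A.21}$$

*Step 2: a test vector.* For a small constant $\alpha$, define $m>0$ by $\phi'(m)=\alpha q$, so that $m\sim M$. Constants in this step do not depend on $\alpha$. Put
$$\zeta_j^0=v_j(e_0)1\{m/2\le|z_j^0|\le m\}.$$
Since $\phi(m)\le\phi'(m)/(\theta m)$, we have $\|\zeta^0\|_\infty\le C\alpha/(M\sqrt n)$.

With probability tending to one, $\|\tilde{\mathbb X}_j\|^2/n=1+O(\ell/\sqrt n)$ for all $j$. By (A.12) and (C1), the conditional density of $z_j^0$ given $(\varepsilon,\tilde{\mathbb X})$ is then at least $ce^{-z^2/2}$ on $[-M,M]$. Hence
$$E(\|\zeta^0\|^2\mid\varepsilon,\tilde{\mathbb X})\ge\frac cq\int_{m/2}^mz^2e^{(\theta-1/2)z^2}dz\ge c\alpha^{2-1/\theta}\psi\ge c\alpha\psi .$$
By (A.11), the ratio of the conditional variance to the squared conditional mean is at most $C/(M^2n\psi)\to0$. Thus $\|\zeta^0\|^2\ge c\alpha\psi$ with probability tending to one.

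Obtain $\zeta$ from $\zeta^0$ by setting to zero the coordinates with $|z_j(e)-z_j^0|>1/M$. For $k\in\mathcal K$, let $I_k$ be the set of $j$ in the support of $\zeta$ with $|z_{kj}-z_j^0|\le1/M$. Both $e$ and $u_k$ are within $C\sqrt\psi$ of $e_0$. By (A.10), the two deletions remove at most $CnM^2\psi$ coordinates, whose total squared mass is at most $C\alpha^2\psi$. Fix $\alpha$ so small that
$$\sum_{j\in I_k}\zeta_j^2\ge\tfrac12\|\zeta^0\|^2\ge\tfrac12\|\zeta\|^2\qquad\text{for all }k\in\mathcal K .$$
With $\alpha$ now fixed, $\|\zeta\|^2\ge c\psi$.

*Step 3: correlation with the path.* We have $d_{kj}=\eta_k\|r_k\|\phi(z_{kj})/(q\sqrt n)$ whenever $D_k<\infty$. A shift by $1/M$ changes $\phi$ by a bounded factor on $[m/2,m]$. Thus $d_{kj}\zeta_j\ge c\eta_k\|r_k\|\zeta_j^2$ for $k\in\mathcal K$ and $j\in I_k$. By (A.20), these terms contribute at least $c\|r_0\|\|\zeta\|^2$ to $\langle b_{k_2},\zeta\rangle$.

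Every other term is nonnegative unless $j\in F_k=\{j:z_{kj}\zeta_j<0\}$. For $j\in F_k$, the numbers $z_{kj}$ and $a_kz_j(e)$ have opposite signs. Hence (A.13) gives
$$\sum_{j\in F_k}|\tau_{kj}|\le\frac{\sqrt n\,\Gamma_k}{M\|r_k\|}.$$
For such $j$, we also have $|z_{kj}-z_j^0|\ge m/2$ and $|v_j(u_k)|\le|v_j(u_k)-v_j(e_0)|$. Since $f$ is increasing, Lemma 2 gives
$$\sum_{j\in F_k}|v_j(u_k)|\le\frac{2\sqrt n}m\langle G(u_k)-G(e_0),u_k-e_0\rangle\le\frac{C\sqrt n\,V_k^2}{M\|r_k\|^2}.$$
By the bound on $\|\zeta\|_\infty$ and (A.17), the negative terms have total size at most
$$\frac C{M^2}\sum_{k<k_2}\frac{\Gamma_k+\eta_kV_k^2}{\|r_k\|}\le\frac{CV_0^2}{M\|r_0\|}=o(\psi\|r_0\|).$$
Therefore $\langle b_{k_2},\zeta\rangle\ge c\|r_0\|\|\zeta\|^2$, and so $\|b_{k_2}\|\ge c\sqrt\psi\|r_0\|$. The theorem follows from (A.21). ∎

### A.6. Proof of Theorem 4

For the upper bounds, apply Theorem 2 at the step $k$ supplied by Theorem 1. In part (i), $r_k-\varepsilon=\mathbb X(\beta_0-\hat\beta^k)+\xi$ has squared norm at most $Cs\log p$.

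If $s\log p/n=o(\psi)$, then $n\psi\ge1$ for large $n$, and the same step satisfies the hypothesis of Theorem 3. Thus $\|\hat\beta^\infty-\hat\beta^k\|^2\ge c\psi$, whereas $\|\hat\beta^k-\beta_0\|^2=o(\psi)$. The triangle inequality gives the lower bound. ∎

## References

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences* **117**, 30063–30070.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probability Theory and Related Fields* **132**, 579–612.

Bühlmann, P. (2006). Boosting for high-dimensional linear models. *The Annals of Statistics* **34**, 559–583.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759–771.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317–366. Amsterdam: North-Holland.

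DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics* **5**, 173–187.

Donhauser, K., Ruggeri, N., Stojanovic, S. and Yang, F. (2022). Fast rates for noisy interpolation require rethinking the effects of inductive bias. arXiv:2203.03597.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **1317**, 84–106. Berlin: Springer.

Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica* **21**, 1473–1513.

Jones, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *The Annals of Statistics* **15**, 880–882.

Lan, W., Ma, Y., Zhao, J., Wang, H. and Tsai, C.-L. (2018). Sequential model averaging for high dimensional linear regression models. *Statistica Sinica* **28**, 449–469.

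Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* **52**, 3396–3410.

Muthukumar, V., Vodrahalli, K., Subramanian, V. and Sahai, A. (2020). Harmless interpolation of noisy data in regression. *IEEE Journal on Selected Areas in Information Theory* **1**, 67–83.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* **57**, 6976–6994.

Su, Y., Li, J. and Liu, Y. (2026). When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proceedings of the American Mathematical Society* **128**, 3043–3046.

Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *Proceedings of AISTATS*. arXiv:2111.05987.

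Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association* **104**, 1512–1524.
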